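\documentclass{article}
\usepackage[a4paper, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\qed}{\hfill$\square$}

\title{The Price of Offline Feedback in Robust Model Predictive Control\\ with Interval Matrix Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interval matrix MPC scheme of Quartullo, Garulli and Leomanni owes its small online problem to an error feedback that is fixed in advance. In simulations, its feasible domain is close to that obtained by optimizing the feedback online. This paper determines how much of this agreement can be guaranteed. Consider plants with $q$ uncertain rows, symmetric polytopic constraints and horizons up to $N\geq2$, and let $Q=(N-1)q$. There always exists one time-varying feedback whose feasible domain, dilated by $1+Q^{1-1/N}$, contains the domain of online feedback optimization under the same uncertainty bound. The online problem keeps its size and remains recursively feasible. Conversely, for $q\geq 2$ there are plants on which every fixed linear feedback needs a dilation of at least $Q^{1-1/N}/(64\min\{N-1,\log_2Q\})$, even if the reachable sets under time-varying parameters are computed exactly. For each fixed $N$, the worst-case loss is thus of exact order $q^{1-1/N}$. A loss of order at least $(q/\log 2L)^{1-1/N}$ persists when the parameters are constant and the controller may select among $L$ stored feedbacks.
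\end{abstract}

\section{Introduction}

A robust Model Predictive Control (MPC) scheme plans a nominal trajectory together with a feedback that limits the deviations from it. In tube-based methods this feedback is designed offline \cite{chisci,mayne}. It can also be optimized online, as in disturbance feedback MPC \cite{goulart} and, for uncertain models, in system level synthesis (SLS) MPC \cite{chen}. The second choice enlarges the feasible domain, at the cost of a much larger optimization problem.

Several works try to recover the larger domain by a better offline design. For additive disturbances, offline disturbance feedback is optimized in \cite{sieber,parsi22}. Model uncertainty is treated in \cite{parsi23} through a nonconvex offline program. The interval matrix MPC (IM-MPC) of Quartullo, Garulli and Leomanni \cite{QGL} fixes a constant gain, but lets the tube scale with the planned states and inputs through precomputed coefficients. Its online problem does not grow with the number of uncertain parameters, and in the reported examples its feasible domain is essentially that of SLS-MPC. The authors suggest combining their bound with a time-varying control law to reduce conservatism further. This raises the question of how close any such scheme can come to online optimization, as long as the feedback remains offline.

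This paper answers the question in the worst case, for symmetric constraints. The loss is measured by the factor by which the offline domain must be dilated in order to contain the online one. With $q$ uncertain rows and a fixed maximum horizon $N$, the best factor that can be guaranteed is of order
$$
q^{1-1/N}.
$$
The exponent reflects a feature of multiplicative uncertainty. A corrective input acts through the uncertain model and so creates a new error, which calls for another correction. A feedback that is ill suited to the current state can therefore lose a factor at each of the $N-1$ correction steps. The lower bound shows that these losses do compound. The upper bound shows that, for a suitably averaged feedback, their product stays sublinear in $q$.

The closest mathematical precedent is oblivious routing, where routes are fixed before the demands are known. For directed networks, square-root lower bounds are given in \cite{azar,haji}, and \cite{haji} also proves a square-root upper bound in the number of commodities, up to a logarithm. That setting is analogous to $N=2$, because routed traffic creates no new demands. To the best of the author's knowledge, the exponent $1-1/N$ has not appeared in either the routing or the MPC literature.

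The contributions are: i) an upper bound valid for every plant with symmetric constraints, attained by a recursively feasible scheme with the online size of IM-MPC; ii) a lower bound for all fixed linear feedbacks, which matches it up to a constant for fixed $N$, and up to a logarithm uniformly in $q$ and $N$; iii) a lower bound with the same exponent for constant parameters and libraries of feedbacks; iv) a five-state example in which the constant gain of IM-MPC loses an arbitrarily large factor, while i) guarantees $1+\sqrt2$. The upper bound is an existence result, and no efficient offline algorithm is claimed.

Section \ref{sec:notation} collects two inequalities, and Section \ref{sec:problem} defines the feasible domains to be compared. The main results are stated in Section \ref{sec:main}. Section \ref{sec:examples} describes the worst-case plants, and Section \ref{sec:conclusions} lists open questions. The theorems are proved in the Appendix.

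\section{Notation and preliminaries}\label{sec:notation}

Absolute values and inequalities of vectors and matrices are entrywise. The vector of ones is $\one$, and $e_a$ is the $a$th unit vector. Throughout, $N\geq2$ is an integer and
$$
T=N-1,\qquad p=\frac{N}{N-1},\qquad\text{so that}\qquad \frac1p+\frac1N=1 .
$$
For a matrix $G\geq0$, define
$$
\|G\|_*=\Big(\sum_a\Big(\sum_bG(a,b)^p\Big)^{N/p}\Big)^{1/N}.
$$
This is the Hille--Tamarkin norm, whose relation to eigenvalues is studied in \cite{JKMR}. The trace bound below comes from a H\"older argument of Loomis--Whitney type, cf.\ \cite{finner}.

\begin{proposition}\label{prop:trace}
Let $G_1,\dots,G_N\geq0$ be matrices whose product is square. Then $\operatorname{tr}(G_1\cdots G_N)\leq\prod_{i=1}^N\|G_i\|_*$.
\end{proposition}
\emph{Proof.} Write $G_i(a,b)=\rho_i(a)P_i(a,b)^{1/p}$, where $\rho_i(a)$ is the $p$-norm of row $a$ and $P_i$ is row stochastic. With indices taken modulo $N$, set
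$$
W_j(a_1,\dots,a_N)=\rho_{j+1}(a_{j+1})^N\prod_{i\neq j}P_i(a_i,a_{i+1}).
$$
Then $\prod_iG_i(a_i,a_{i+1})=\prod_jW_j^{1/N}$. Summing $W_j$ over $a_j,a_{j-1},\dots,a_{j+1}$, in this cyclic order, gives $\|G_{j+1}\|_*^N$. H\"older's inequality with $N$ equal exponents completes the proof.\qed

\medskip
The next statement is the case of degree two of the Carbery--Wright inequality \cite[Theorem 8]{CW}.

\begin{proposition}\label{prop:CW}
There is an absolute constant $C_0$ with the following property. If $\eta$ is uniform on a cube of any dimension and $P\neq0$ is a polynomial of degree at most two, then $\Pr\{|P(\eta)|\leq\varepsilon\,\Ex|P(\eta)|\}\leq C_0\sqrt\varepsilon$ for all $\varepsilon>0$.
\end{proposition}
Taking $\varepsilon=\exp(-s)$ and integrating over $s\geq0$ yields
\begin{equation}\label{eq:CW}
\Ex\ln|P(\eta)|\geq\ln\Ex|P(\eta)|-2C_0 .
\end{equation}

\section{Problem Formulation}\label{sec:problem}

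The plant has state $x\in\RR^n$, input $u\in\RR^m$ and dynamics
\begin{equation}\label{eq:sys}
x^+=Ax+Bu,\qquad \big|[A\;\;B]-[\hat A\;\;\hat B]\big|\leq\Delta_S,
\end{equation}
with constraints $x\in\XX$, $u\in\UU$. A row is \emph{uncertain} if the corresponding row of $\Delta_S$ is nonzero. The number $q\geq1$ of uncertain rows exceeds neither $n$ nor the number of uncertain parameters. A \emph{realization} is a sequence of matrices $[A\;\;B]$ satisfying \eqref{eq:sys}, one for each time step. The plant in \cite{QGL} has a constant realization, but the bounds derived there hold for all realizations.

\begin{assumption}\label{ass}
The sets $\XX$, $\UU$ and the terminal set $\XX_f\subseteq\XX$ are compact polytopes, symmetric about the origin, with nonempty interior. There is a gain $K_f$ such that $K_f\XX_f\subseteq\UU$ and, for all matrices in \eqref{eq:sys}, $A+BK_f$ is Schur and maps $\XX_f$ into itself.
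\end{assumption}
Write the condition $(x,u)\in\XX\times\UU$ as $|H_j[x;u]|\leq\one$ for $j<N$. Write $x\in\XX_f$ as $|H_N[x;u]|\leq\one$, where $H_N=[H_f\;\;0]$.

\subsection{Tubes for a time-varying feedback}

As in \cite{goulart,chen}, a feedback is described by its responses to the model error $w=x^+-\hat Ax-\hat Bu$. A \emph{response} $\Phi$ is a family of matrices $\Phi_{j,i}\in\RR^{(n+m)\times n}$, $0\leq i<j\leq N$, such that
\begin{equation}\label{eq:Phi}
[I\;\;0]\Phi_{i+1,i}=I,\qquad [I\;\;0]\Phi_{j+1,i}=[\hat A\;\;\hat B]\Phi_{j,i}\quad(i<j<N).
\end{equation}
A variable horizon \cite{richards,QGL} is obtained by letting the prediction start late. A \emph{plan from $x$ with start $t\in\{0,\dots,N-1\}$} is a sequence $\xi(j)=[z(j);v(j)]$, $0\leq j\leq N$, with $\xi(j)=0$ for $j<t$, $z(t)=x$, and $z(j+1)=[\hat A\;\;\hat B]\xi(j)$ for $t\leq j<N$. Its horizon is $N-t$. The model errors are bounded by
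\begin{equation}\label{eq:sigma}
\sigma(j)=\Delta_S\Big(|\xi(j)|+\sum_{i<j}|\Phi_{j,i}|\sigma(i)\Big),\qquad j=0,\dots,N-1,
\end{equation}
and the plan is \emph{feasible for $\Phi$} if
\begin{equation}\label{eq:constr}
|H_j\xi(j)|+\sum_{i<j}|H_j\Phi_{j,i}|\sigma(i)\leq\one,\qquad j=0,\dots,N.
\end{equation}
Let $\DD_t(\Phi)$ be the convex set of states having a feasible plan with start $t$, and let $\DD(\Phi)=\bigcup_t\DD_t(\Phi)$.

\begin{remark}
For fixed $\Phi$, eliminating $\sigma$ turns \eqref{eq:constr} into $|H_j\xi(j)|+\sum_{i<j}W_{j,i}|\xi(i)|\leq\one$, with matrices $W_{j,i}\geq0$ computed offline. These constraints have the form and the size of those of IM-MPC, which corresponds to $\Phi_{j,i}=[I;K]\hat A_K^{j-i-1}$, with $\hat A_K=\hat A+\hat BK$ and $K=K_f$. Indeed, by \cite[Lemma 1]{QGL}, the half-widths $b(j)$ of the IM-MPC error boxes satisfy
$$
b(j)=\sum_{i<j}|\hat A_K^{j-i-1}|\,\Delta_S\big(|\xi(i)|+[I;|K|]\,b(i)\big).
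$$
By induction, $\sigma(j)\leq\Delta_S(|\xi(j)|+[I;|K|]b(j))$. Hence every IM-MPC plan with horizon at most $N$ satisfies \eqref{eq:constr}.
\end{remark}

The shifting argument of \cite{QGL} extends to an arbitrary response.

\begin{proposition}\label{prop:RF}
Let Assumption \ref{ass} hold and fix $\Phi$. Outside $\XX_f$, apply the input $v(t)$ of a feasible plan with the largest possible start $t$. Inside $\XX_f$, apply $u=K_fx$. From any state of $\DD(\Phi)$ and for any realization, this controller is recursively feasible, satisfies the constraints and reaches $\XX_f$ within $N$ steps. For every constant realization, the origin is asymptotically stable.
\end{proposition}
\emph{Proof.} The successor state is $z(t+1)+w$, with $|w|\leq\sigma(t)$. If $t=N-1$, it lies in $\XX_f$ by \eqref{eq:constr}. Otherwise, consider the plan with start $t+1$ given by $\hat\xi(j)=\xi(j)+\Phi_{j,t}w$ for $j>t$. Since $|\hat\xi(j)|\leq|\xi(j)|+|\Phi_{j,t}|\sigma(t)$, induction in \eqref{eq:sigma} gives $\hat\sigma(j)\leq\sigma(j)$ for $j>t$, while $\hat\sigma(j)=0$ for $j\leq t$. Together with $|H_j\hat\xi(j)|\leq|H_j\xi(j)|+|H_j\Phi_{j,t}|\sigma(t)$, this proves \eqref{eq:constr} for $\hat\xi$. Thus the horizon decreases at each step. The remaining claims follow from Assumption \ref{ass}.\qed

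\subsection{The domains to be compared}

When $\Phi$ is also a decision variable, the feasible domain becomes
$$
\DD^\star=\bigcup_t\DD_t^\star,\qquad \DD^\star_t=\bigcup_\Phi\DD_t(\Phi).
$$
Each $\DD_t^\star$ is described by a linear program (Appendix \ref{app:upper}), through the change of variables used in SLS-MPC with a diagonal filter. The question is for which $C$ one response can achieve $\DD^\star\subseteq C\,\DD(\Phi)$. By homogeneity, $C$ is also the factor by which $\XX$, $\UU$ and $\XX_f$ must be enlarged for the offline scheme to accept all of $\DD^\star$.

The lower bounds will not depend on how the uncertainty is propagated. They are stated for the following sets.

\begin{definition}\label{def:R}
A \emph{linear feedback} is a family $\KK=(K_{j,i})_{0\leq i\leq j<N}$ of gains. The set $\CR(\KK)$ consists of the states $x(0)$ for which there are offsets $\bar v(j)$ such that
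\begin{equation}\label{eq:policy}
u(j)=\bar v(j)+\sum_{i\leq j}K_{j,i}\,x(i)
\end{equation}
keeps $x(0),\dots,x(N)$ in $\XX$ for every realization. The larger set $\CR^{\rm c}(\KK)$ is defined in the same way, using constant realizations only.
\end{definition}

A feasible plan with start $0$ defines the policy $u(j)=v(j)+\sum_{i<j}[0\;\;I]\Phi_{j,i}w(i)$. Under it, $[x(j);u(j)]=\xi(j)+\sum_{i<j}\Phi_{j,i}w(i)$ and, by induction, $|w(j)|\leq\sigma(j)$. Eliminating $w$ gives the form \eqref{eq:policy}. Therefore $\DD_0(\Phi)\subseteq\CR(\KK)$ for some $\KK$ that depends only on $\Phi$. Similarly, a feasible IM-MPC plan, continued by $u=Kx$, is a policy $u(j)=\bar v(j)+Kx(j)$ that satisfies the constraints at all times and for all realizations. The IM-MPC domain for a given gain thus lies in a single set $\CR(\KK)$, whatever the horizons and the invariant terminal set.

\section{The Price of Offline Feedback}\label{sec:main}

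Set $Q=(N-1)q$. The first result bounds the loss for every plant, independently of its dimension, the size of the uncertainty and the number of constraints.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, there exists a response $\Phi$ such that
$$
\DD^\star\subseteq\big(1+Q^{1-1/N}\big)\,\DD(\Phi).
$$
\end{theorem}
\emph{Proof.} Given in Appendix \ref{app:upper}.\qed

\begin{theorem}\label{thm:lower}
For all $q\geq2$ and $N\geq2$, there is a plant with $q$ uncertain rows, $n\leq(N+2)q$ states and boxes $\XX,\UU,\XX_f$ satisfying Assumption \ref{ass}, with the following property. If $\DD^\star\subseteq C\,\CR(\KK)$ for some linear feedback, or $\DD^\star\subseteq C\,\DD(\Phi)$ for some response, then
$$
C\geq\frac{Q^{1-1/N}}{64\min\{N-1,\ \log_2Q\}} .
$$
\end{theorem}
\emph{Proof.} Given in Appendix \ref{app:lower}.\qed

\medskip
For fixed $N$, the worst-case loss is therefore $\Theta(q^{1-1/N})$, or $\Theta(n^{1-1/N})$ in terms of the state dimension. For $N\geq\log_2Q$, it lies between constant multiples of $Q/\log Q$ and $Q$. In particular, two uncertain rows suffice for a loss that is almost linear in the horizon.

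One might hope to avoid the loss by exploiting the constancy of the parameters, or by storing several feedbacks, for instance one for each horizon. Neither device changes the exponent, unless the library is extremely large.

\begin{theorem}\label{thm:library}
There is an absolute constant $c_0>0$ such that, for all $q\geq2$, $N\geq2$ and $L\geq1$, some plant with at most $q$ uncertain rows and boxes $\XX,\UU,\XX_f$ satisfying Assumption \ref{ass} has the following property. If $\DD^\star\subseteq C\bigcup_{i=1}^L\CR^{\rm c}(\KK_i)$ for linear feedbacks $\KK_1,\dots,\KK_L$, then
$$
C\geq c_0\left(\frac{q}{\log_2(2L)}\right)^{1-1/N}.
$$
\end{theorem}
\emph{Proof.} Given in Appendix \ref{app:library}.\qed

\medskip
Thus a loss bounded by a constant requires, in the worst case, a number of stored feedbacks that is exponential in $q$.

\begin{remark}
The need to enlarge the constraints by a growing factor is specific to model uncertainty. With an additive disturbance in a fixed symmetric set, $\sigma$ does not depend on the plan. Each of the two terms in \eqref{eq:constr} is then at most $\one$ separately. After doubling the constraint sets, any response that is feasible for one state serves all the states that are feasible with the same horizon.
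\end{remark}

\begin{remark}
Theorem \ref{thm:upper} compares offline and online feedback under the same bound \eqref{eq:sigma}. It makes no claim about online schemes with sharper bounds, such as SLS-MPC with a full triangular filter. Theorems \ref{thm:lower} and \ref{thm:library} remain true for any benchmark containing $\DD^\star$, including the maximal robust control invariant set.
\end{remark}

\section{Worst-case examples}\label{sec:examples}

\subsection{Cancellation with actuator crosstalk}\label{sec:plant}

The plants behind Theorems \ref{thm:lower} and \ref{thm:library} have $m$ actuators. Each actuator can cancel the disturbance on one line, but it leaks weakly into all the lines. The initial state reveals which line will be hit hard, and an online design cancels on that line only. An offline design has to cancel on all of them, and then the leakage is amplified at every step.

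Fix $m\geq1$ and $R\geq1$, and let $\beta=1/(2R)$. The state consists of $s_0,\dots,s_T,c,d\in\RR^m$ and $y\in\RR$. With $s_{T+1}=0$, the dynamics are
\begin{equation}\label{eq:plant}
s_i^+=s_{i+1},\qquad
c^+=\sum_{i=0}^TE_is_i+\psi y+Fu,\qquad
y^+=\alpha y+f^\top u,\qquad
d^+=c-u .
\end{equation}
The uncertain quantities are the diagonal matrices $E_i$, the matrix $F$ and the vectors $\psi$, $f$. All have nominal value zero. The entries of $F$ and $f$ lie in $[-\beta,\beta]$, and those of $\psi$ lie in $[-\alpha,\alpha]$. There are $m+1$ uncertain rows and $(N+2)m+1$ states. The sets are given by the entrywise bounds
$$
\begin{array}{ll}
\XX: & |s_i|\leq R,\quad |c|\leq2R,\quad |d|\leq2,\quad |y|\leq1,\\[2pt]
\XX_f: & |s_i|\leq 1/(NR),\quad |c|\leq2,\quad |d|\leq2,\quad |y|\leq1,\\[2pt]
\UU: & |u|\leq2R .
\end{array}
$$
Two variants are used. Each comes with a family of \emph{test states}, in which $c$, $d$ and $y$ vanish.
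\begin{itemize}
\item \emph{Plant A.} Here $\alpha=2^{-1/T}$, $|E_0|\leq I$, and $E_i=0$ for $i\geq1$. For $0\leq t<T$ and $1\leq a\leq m$, a test state has $s_t=\one+(R-1)e_a$ and $s_i=\one$ for $i\neq t$. Its only \emph{peak} is $(t,a)$.
\item \emph{Plant B.} Here $\alpha=0$ and $|E_i|\leq I$ for all $i$. For $1\leq a\leq m$, a test state has $s_{T-1}=\one+(R-1)e_a$ and all other $s_i$ equal to zero. Its \emph{peaks} are $(t,a)$, $0\leq t<T$.
\end{itemize}
Assumption \ref{ass} holds with $K_f=0$. Indeed, in the order $s_T,\dots,s_0,y,c,d$ the state matrix is triangular, with diagonal entries $0$ and $\alpha$, and on $\XX_f$ one has $|c^+|\leq1/R+\alpha\leq2$.

For a linear feedback $\KK$, let $M_t\in\RR^{m\times m}$ be the block of $K_{t,t}$ that maps $c(t)$ to $u(t)$.

\begin{lemma}\label{lem:test}
Let $x$ be a test state.
\begin{itemize}
\item[(i)] $x\in\DD_0^\star$.
\item[(ii)] Let $C\leq R/4$. Suppose that $x\in C\,\CR(\KK)$ for Plant A, or $x\in C\,\CR^{\rm c}(\KK)$ for Plant B. Then $(M_{t+1})_{aa}\geq1/2$ for each peak $(t,a)$ of $x$.
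\end{itemize}
\end{lemma}
\emph{Proof.} (i) Take $v=0$, and let $\Phi$ be the response that sets $u_a(t+1)=c_a(t+1)$ at the peaks and leaves all other inputs at zero. The nominal $c$, $d$ and $y$ vanish. Let $r_c,r_d,r_y,r_u$ denote the components of the tube radius $\sum_{i<j}|\Phi_{j,i}|\sigma(i)$. Let $\bar s(t)$ be the entrywise maximum of $|\sum_iE_is_i(t)|$ over the uncertainty. Its entries equal $R$ at the peaks and are at most $1$ elsewhere. From \eqref{eq:sigma},
$$
r_y(t+1)=\alpha r_y(t)+\beta\|r_u(t)\|_1,\qquad r_c(t+1)=\bar s(t)+r_y(t+1)\one .
$$
At most one input is active at each time. Moreover, either $\alpha=0$ or there is only one active time. Induction gives $r_y\leq1$ and $\|r_u\|_1\leq R+1\leq2R$. The entries of $r_c$ are at most $2R$ just after a peak and at most $2$ otherwise. The former are cancelled, so $r_d\leq2$. At time $N$ all $s_i$ vanish, and $r_c(N)\leq2$ because there is no peak at time $T$. Hence \eqref{eq:constr} holds.

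(ii) By homogeneity, some offsets keep $|d|\leq2C$ when the plant starts from $x$. Compare two realizations in which a single parameter equals $\pm1$ and all others vanish. For Plant A, this parameter is $(E_0)_{aa}$ at time $t$. For Plant B, it is the constant $(E_{T-1-t})_{aa}$, which multiplies a nonzero signal only at time $t$. The trajectories agree up to time $t$, and at time $t+1$ they differ only by $2Re_a$ in $c$. The two values of $d_a(t+2)$ thus differ by $2R(1-(M_{t+1})_{aa})$. Since $t+2\leq N$, it follows that $|1-(M_{t+1})_{aa}|\leq2C/R\leq1/2$.\qed

\subsection{A constant gain can lose an arbitrary factor}

IM-MPC uses one gain at all times, including inside the terminal set. Under this restriction, no bound such as that of Theorem \ref{thm:upper} is possible.

\begin{proposition}\label{prop:static}
For every $C\geq1$, there is a plant with $n=5$, $m=1$, $q=2$, satisfying Assumption \ref{ass}, and a state $x\in\DD^\star$ for $N=2$, such that IM-MPC is infeasible at $x/C$ for every gain, invariant terminal set and horizon.
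\end{proposition}
\emph{Proof.} Let $R=4C$, $t_0=\lceil4R^2\rceil$ and $\alpha=2^{-1/t_0}$. Consider
$$
s_1^+=0,\qquad s_2^+=\alpha s_2,\qquad c^+=\delta_1s_1+\delta_2s_2,\qquad d^+=c-u,\qquad y^+=\alpha y+fu,
$$
with $|\delta_1|,|\delta_2|\leq1$, $|f|\leq1/(2R)$ and $|u|\leq2R$. In the coordinates $(s_1,s_2,c,d,y)$, let $\XX$ and $\XX_f$ be the boxes with half-widths $(R,1,2R,2,1)$ and $(1,1,2,2,1)$. Assumption \ref{ass} holds with $K_f=0$. The state $x=(R,1,0,0,0)$ belongs to $\DD^\star$: with $u(0)=0$ and $u(1)=c(1)$, the radii are $r_c(1)=r_u(1)=R+1$, $r_c(2)=\alpha$, $r_d(2)=0$ and $r_y(2)\leq1$.

Suppose that IM-MPC is feasible at $x/C$. Then some policy $u(t)=\bar v(t)+Kx(t)$, started from $x$, keeps $|d|\leq2C$ and $|y|\leq C$ at all times and for all realizations. Varying $\delta_1$ as in Lemma \ref{lem:test}(ii) shows that the entry of $K$ acting on $c$ is at least $1/2$. For each $t\geq1$, one of the values $\delta_2(t-1)=\pm1$ therefore gives $|u(t)|\geq\alpha^{t-1}/2$. Make these choices successively, and let $f(t)=\operatorname{sign}(u(t))/(2R)$. Then $y(t_0+1)\geq t_0\alpha^{t_0-1}/(4R)\geq R/2>C$, a contradiction.\qed

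\medskip
On the same plant, Theorem \ref{thm:upper} guarantees a loss of at most $1+\sqrt2$.

\section{Conclusions}\label{sec:conclusions}

A time-varying offline feedback can improve on IM-MPC by an unbounded factor, without enlarging the online problem. It cannot close the gap to online feedback optimization. For symmetric constraints and a fixed maximum horizon $N$, the remaining worst-case loss has exact order $q^{1-1/N}$, and exact uncertainty propagation does not remove it. Thus the number of uncertain rows, which does not affect the online size of these schemes, governs their conservatism.

Three questions remain open. The first is to remove the factor $\min\{N-1,\log_2Q\}$ between Theorems \ref{thm:upper} and \ref{thm:lower}. The second is whether the dependence on $L$ in Theorem \ref{thm:library} is optimal. The third is to compute a response with the guarantee of Theorem \ref{thm:upper} efficiently, since the proof uses a fixed point over the vertices of the online domains.

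\appendix
\section{Appendix}

\subsection{An averaging lemma}

Consider $Q$ \emph{channels}, each with a time in $\{0,\dots,N-2\}$, and write $k\prec l$ if channel $k$ is strictly earlier than channel $l$. Let $h$ range over a finite set of \emph{constraints}. Each channel $k$ has a decision vector $\Phi_k$. Let $g_{lk}$, for $k\prec l$, and $g_{hk}$ be seminorms of that vector. For $b\in\RR^Q$, $b\geq0$, define
\begin{equation}\label{eq:net}
\sigma_l(b,\Phi)=b_l+\sum_{k\prec l}g_{lk}(\Phi_k)\,\sigma_k(b,\Phi),\qquad
\Lambda(b,\Phi)=\max_h\sum_kg_{hk}(\Phi_k)\,\sigma_k(b,\Phi).
\end{equation}

\begin{lemma}\label{lem:avg}
Let $(b^\omega,\Phi^\omega)$, $\omega\in\Omega$, be finitely many pairs with $\Lambda(b^\omega,\Phi^\omega)\leq1$. Then there is $\Phi$, with $\Phi_k\in\operatorname{conv}\{\Phi_k^\omega:\omega\in\Omega\}$ for each $k$, such that $\Lambda(b^\omega,\Phi)\leq Q^{1-1/N}$ for all $\omega$.
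\end{lemma}
\emph{Proof.} One may assume that all entries of $b^\omega$ are positive. Otherwise, replace $b^\omega$ with $(b^\omega+\varepsilon\one)/(1+a\varepsilon)$, where $a=\max_\omega\Lambda(\one,\Phi^\omega)$, and let $\varepsilon\to0$, using the compactness of the convex hulls.

\emph{Averaged decisions.} Let $\sigma^\omega=\sigma(b^\omega,\Phi^\omega)$, which is positive. For a probability vector $\mu$ on $\Omega$, define
$$
\nu_k=\Big(\sum_\omega\mu_\omega(\sigma_k^\omega)^p\Big)^{1/p},\qquad
\Phi_k(\mu)=\sum_\omega\mu_\omega\Big(\frac{\sigma_k^\omega}{\nu_k}\Big)^p\Phi_k^\omega .
$$
The weights in the second sum add up to one. For any seminorm $g$, the convexity of $g^p$ gives
\begin{equation}\label{eq:jensen}
\big(g(\Phi_k(\mu))\,\nu_k\big)^p\leq\sum_\omega\mu_\omega\big(g(\Phi_k^\omega)\,\sigma_k^\omega\big)^p .
\end{equation}
Introduce the normalized quantities
$$
\gamma_{lk}=\frac{g_{lk}(\Phi_k(\mu))\nu_k}{\nu_l},\qquad
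\gamma_{hk}=g_{hk}(\Phi_k(\mu))\nu_k,\qquad
\tau_l=\frac1{\nu_l}\Big(\sum_\omega\mu_\omega(b_l^\omega)^p\Big)^{1/p},\qquad
\zeta_l^\omega=\frac{b_l^\omega}{\tau_l\nu_l}.
$$
Sum \eqref{eq:jensen} over $k$, and use \eqref{eq:net} together with $\sum_ia_i^p\leq(\sum_ia_i)^p$ for $a_i\geq0$. This proves the first two of the relations
\begin{equation}\label{eq:rows}
\tau_l^p+\sum_{k\prec l}\gamma_{lk}^p\leq1,\qquad \sum_k\gamma_{hk}^p\leq1,\qquad \sum_\omega\mu_\omega(\zeta_l^\omega)^p=1 ,
\end{equation}
and the third holds by definition.

\emph{The mean value of $\Lambda$ is a trace.} The numbers $\tilde\sigma_l^\omega=\sigma_l(b^\omega,\Phi(\mu))/\nu_l$ satisfy
$$
\tilde\sigma_l^\omega=\tau_l\zeta_l^\omega+\sum_{k\prec l}\gamma_{lk}\tilde\sigma_k^\omega ,
$$
and $\tau_l=1$ for channels at time $0$. For $1\leq j\leq N-2$, define a $Q\times Q$ matrix $G_j$ as follows. The row of a channel $l$ at time $j$ has $\tau_l$ on the diagonal, $\gamma_{lk}$ in the columns $k\prec l$, and zeros elsewhere. All other rows are those of the identity. Multiplication by $G_j$ performs step $j$ of the recursion, so
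$$
\tilde\sigma^\omega=G_{N-2}\cdots G_1\zeta^\omega ,
$$
where the product is empty if $N=2$. Let $h(\omega)$ attain the maximum in $\Lambda_\omega(\mu):=\Lambda(b^\omega,\Phi(\mu))$, and set
$$
G_0(l,\omega)=\mu_\omega^{1/p}\zeta_l^\omega,\qquad G_{N-1}(\omega,k)=\mu_\omega^{1/N}\gamma_{h(\omega)k}.
$$
By \eqref{eq:rows}, each of $G_0,\dots,G_{N-2}$ has $Q$ rows of $p$-norm at most one, so $\|G_j\|_*\leq Q^{1/N}$ for $j\leq N-2$. Moreover, $\|G_{N-1}\|_*^N\leq\sum_\omega\mu_\omega=1$. Proposition \ref{prop:trace} now gives, for every $\mu$,
\begin{equation}\label{eq:mean}
\bar\Lambda(\mu):=\sum_\omega\mu_\omega\Lambda_\omega(\mu)=\operatorname{tr}(G_{N-1}\cdots G_0)\leq Q^{1-1/N}.
\end{equation}

\emph{From the mean to the maximum.} The last step uses the map of Nash \cite{nash}. The functions $\epsilon_\omega(\mu)=\max\{0,\Lambda_\omega(\mu)-\bar\Lambda(\mu)\}$ are continuous on the simplex. Let $S(\mu)$ be their sum. By Brouwer's theorem, the map $\mu\mapsto(\mu+\epsilon(\mu))/(1+S(\mu))$ has a fixed point, at which $S\mu_\omega=\epsilon_\omega$ for all $\omega$. If $S>0$, then $\Lambda_\omega>\bar\Lambda$ on the whole support of $\mu$, which is impossible. Hence $\Lambda_\omega\leq\bar\Lambda$ for all $\omega$, and \eqref{eq:mean} proves the lemma.\qed

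\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Take as channels the $Q$ pairs $k=(i,a)$, where $0\leq i\leq N-2$ and $a$ is an uncertain row. Let $\sigma_k=e_a^\top\sigma(i)$ and $\Phi_k=(\Phi_{j,i}e_a)_{j>i}$. Conditions \eqref{eq:Phi} are affine and act on each $\Phi_k$ separately. They are thus preserved when each channel is averaged with its own weights.

The entries of $\sigma$ in the other rows vanish. The vector $\sigma(N-1)$ appears only in the terminal constraint, with the fixed coefficient $|H_f|$, and it can be eliminated by \eqref{eq:sigma}. The remaining columns of $\Phi$ therefore play no role, and \eqref{eq:sigma}--\eqref{eq:constr} take the form
\begin{equation}\label{eq:abstract}
\sigma_l=g_l(\xi)+\sum_{k\prec l}g_{lk}(\Phi_k)\sigma_k,\qquad g_h(\xi)+\sum_kg_{hk}(\Phi_k)\sigma_k\leq1 .
\end{equation}
Here $h$ ranges over the rows of \eqref{eq:constr}, and all functions $g$ are polyhedral seminorms that do not depend on the start of the plan.

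Each $\DD_t^\star$ is a polytope. To see this, introduce variables $\bar\sigma_k$ and $\phi_k$, where $\phi_k$ obeys \eqref{eq:Phi} with the initial value $e_a$ replaced by $\bar\sigma_ke_a$, and impose
$$
g_l(\xi)+\sum_{k\prec l}g_{lk}(\phi_k)\leq\bar\sigma_l,\qquad g_h(\xi)+\sum_kg_{hk}(\phi_k)\leq1 .
$$
A solution of \eqref{eq:abstract} gives a solution of this system, with $\bar\sigma=\sigma$ and $\phi_k=\sigma_k\Phi_k$. Conversely, set $\Phi_k=\phi_k/\bar\sigma_k$ if $\bar\sigma_k>0$, and choose any $\Phi_k$ satisfying \eqref{eq:Phi} otherwise. Then $\sigma\leq\bar\sigma$ by induction, and \eqref{eq:abstract} holds. So $\DD_t^\star$ is a projection of a polyhedron, and it is bounded because it lies in $\XX$.

For each $t$ and each vertex of $\DD_t^\star$, choose a feasible pair $(\xi^\omega,\Phi^\omega)$ with start $t$, and put $b_l^\omega=g_l(\xi^\omega)$. Let $\Phi$ be given by Lemma \ref{lem:avg}. Since $g_h(\xi^\omega)\leq1$, the left-hand side of each constraint in \eqref{eq:abstract}, evaluated at $(\xi^\omega,\Phi)$, is at most $C=1+Q^{1-1/N}$. Hence $\xi^\omega/C$ is feasible for $\Phi$. By convexity, $\DD_t^\star\subseteq C\,\DD_t(\Phi)$ for every $t$.\qed

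\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let
$$
m=q-1,\qquad \kappa=\min\{T,\lfloor\log_2Q\rfloor\},\qquad R=\Big(\frac{mT}{4\kappa}\Big)^{\kappa/(\kappa+1)} .
$$
Either $\kappa+1=N$ or $Q^{1/(\kappa+1)}\leq2$. Since $mT\geq Q/2$, in both cases
$$
\frac R4\geq\frac{Q^{\kappa/(\kappa+1)}}{32\kappa}\geq\frac{Q^{1-1/N}}{64\kappa}.
$$
It is therefore enough to find a plant for which $C\geq R/4$. Test states lie on the boundary of $\XX$, so every instance of Plant A has $C\geq1$. This settles the case $R<4$. For $R\geq4$, take Plant A with these $m$ and $R$, and suppose that $C<R/4$.

\emph{Reduction to one linear feedback.} Let $x$ be a test state. Starting from $x/C$, the entries of $s_0$ are at least $1/C>1/(NR)$ up to time $N-1$, so $\XX_f$ cannot be reached in fewer than $N$ steps. Thus $x\in C\,\DD(\Phi)$ implies $x\in C\,\DD_0(\Phi)$. Under either hypothesis of the theorem, all test states then belong to $C\,\CR(\KK)$ for a single $\KK$. Lemma \ref{lem:test} gives $\operatorname{tr}M_t\geq m/2$ for $t=1,\dots,T$.

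\emph{Amplification.} Start from any test state, with offsets that keep $|y|\leq C$. At time $t$, for a sign vector $\eta\in\{\pm1\}^m$ to be selected, choose
$$
f=\beta\operatorname{sign}u(t),\qquad F=\eta f^\top,\qquad \psi=\alpha\eta,\qquad E_0s_0(t)=\eta .
$$
The last choice is possible because $s_0(t)\geq\one$. Then
$$
y(t+1)=\alpha y(t)+\beta\|u(t)\|_1\geq0,\qquad c(t+1)=\big(1+y(t+1)\big)\eta ,
$$
and no other component of $x(t+1)$ depends on $\eta$. For $t<T$, the average of $\eta^\top u(t+1)$ over all sign vectors is $(1+y(t+1))\operatorname{tr}M_{t+1}$. The signs can thus be selected successively so that $\|u(t)\|_1\geq\frac m2(1+y(t))$ for $t=1,\dots,T$. For these $t$,
$$
1+y(t+1)\geq\alpha\Big(1+\frac m{4R}\Big)\big(1+y(t)\big).
$$
Using $\alpha^T=1/2$ and $(1+z)^T\geq\binom T\kappa z^\kappa\geq(Tz/\kappa)^\kappa$ for $z\geq0$, one obtains
$$
1+C\geq1+y(N)\geq\frac12\Big(\frac{mT}{4\kappa R}\Big)^\kappa=\frac R2\geq1+\frac R4 .
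$$
This contradicts $C<R/4$.\qed

\subsection{Proof of Theorem \ref{thm:library}}\label{app:library}

With $C_0$ as in Proposition \ref{prop:CW}, let $c_1=\exp(-2C_0)/12$, and let $\ell=\max\{1,\lceil\log_2L\rceil\}\leq\log_2(2L)$. If $q/\ell<8/c_1$, the claim follows, for $c_0\leq c_1/8$, from the bound $C\geq1$ for Plant B with $m=1$. Otherwise set
$$
m=\lfloor q/\ell\rfloor-1\geq\frac q{2\ell},\qquad R=\Big(\frac{c_1m}4\Big)^{1-1/N}\geq1 .
$$
Take the direct sum of $\ell$ copies of Plant B, with product constraint sets. It has at most $q$ uncertain rows. Choosing one test state in each copy gives $m^\ell$ test states, all in $\DD^\star$ by Lemma \ref{lem:test}(i). It suffices to show that $C\geq R/4$, which gives the theorem with $c_0=c_1/32$. Suppose that $C<R/4$.

Let $\KK$ be a linear feedback, possibly coupling the copies, such that $C\,\CR^{\rm c}(\KK)$ contains a test state. Fix one copy, let $M_t$ be the gain from its $c(t)$ to its $u(t)$, and define
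$$
J=\{a:\ (M_t)_{aa}\geq1/2\ \text{ for } t=1,\dots,T\}.
$$
The proof of Lemma \ref{lem:test}(ii) applies unchanged to the direct sum. Hence every test state in $C\,\CR^{\rm c}(\KK)$ has, in this copy, an index $a\in J$.

\emph{The set $J$ has fewer than $m/2$ elements.} Assume the contrary. Start from a test state in $C\,\CR^{\rm c}(\KK)$, with offsets that keep $|y|\leq C$. Let $\eta\in[-1,1]^m$ vanish outside $J$, and let $\theta\in[-1,1]$. Consider the two constant realizations which, in the chosen copy, have
$$
f=\theta\beta\eta,\qquad F=\theta\beta\eta\eta^\top,\qquad E_{T-1}s_{T-1}(0)=\pm\eta ,
$$
all other parameters being zero. Mark with a tilde half the difference of the two trajectories. Then $\tilde x(0)=0$, the only nonzero block of $\tilde x(1)$ is $\tilde c(1)=\eta$, and $\tilde u(t)=\sum_{i\leq t}K_{t,i}\tilde x(i)$. In the chosen copy, for $t\geq1$,
$$
\tilde y(t+1)=\theta\beta\,\eta^\top\tilde u(t),\qquad \tilde c(t+1)=\eta\,\tilde y(t+1).
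$$
The blocks $\tilde c$, $\tilde y$ of the other copies and all blocks $\tilde s_i$ vanish, while $\tilde d(t+1)=\tilde c(t)-\tilde u(t)$ in every copy.

By induction, $\tilde x(t)$ and $\tilde u(t)$ are polynomials in $\theta$ of degree at most $t-1$. Within $\tilde x(t)$, only $\tilde c(t)$ and $\tilde y(t)$ of the chosen copy can reach this degree. The coefficient of $\theta^T$ in $\tilde y(N)$ is therefore
$$
\beta^T\prod_{t=1}^TP_t(\eta),\qquad P_t(\eta)=\eta^\top M_t\eta+\eta^\top k_t ,
$$
where $k_1=0$ and, for $t\geq2$, $k_t$ is the gain from $y(t)$ to $u(t)$ in that copy.

For $\eta$ uniform on $[-1,1]^J$, one has $\Ex P_t=\frac13\sum_{a\in J}(M_t)_{aa}\geq m/12$. Summing \eqref{eq:CW} over $t$ shows that $\prod_t|P_t(\eta)|\geq(c_1m)^T$ for some $\eta$. By Chebyshev's theorem, a monic polynomial of degree $T$ has modulus at least $2^{1-T}$ somewhere on $[-1,1]$. Thus, for some $\theta$,
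$$
C\geq|\tilde y(N)|\geq\Big(\frac{\beta c_1m}2\Big)^T=\Big(\frac{c_1m}{4R}\Big)^T=R,
$$
which contradicts $C<R/4$.

\emph{Counting.} Since $|J|<m/2$ in every copy, each set $C\,\CR^{\rm c}(\KK_i)$ contains fewer than $(m/2)^\ell$ test states. As $L\leq2^\ell$, their union misses at least one of the $m^\ell$ test states. This contradicts the hypothesis of the theorem.\qed

\end{document}
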